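\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\operatorname{poly}}

\title{Quadratic Decomposable Submodular Function Minimization:\\ Dimension-Free Rates via Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give faster high-accuracy algorithms for \emph{quadratic decomposable submodular function minimization} (QDSFM). For $N$ variables, $R$ components and regularization strength $\beta\le1$, the linearly convergent method of Li, He and Milenkovic uses on the order of $N^2R/\beta$ projections, times the ratio of the largest to the smallest degree. We reduce QDSFM to $\tilde O(\beta^{-1/2})$ proximal problems and solve these by minimum-cost flows. The resulting deterministic algorithm runs in time $\tilde O(\beta^{-1/2}n^{1+o(1)})$ on inputs of size $n$. It covers arbitrary submodular components of bounded support, as well as cardinality-based components and directed hyperedges of any size. For unrestricted components we show that $\tilde O(NR\beta^{-1/2})$ projections suffice. Lowering the exponent of $1/\beta$ in the almost-linear bound would yield a polynomial improvement over conjugate gradients for general sparse linear systems. We apply the results to PageRank on submodular hypergraphs and to the exact minimization of sums of cardinality-based functions.
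\end{abstract}

\section{Introduction}
A real function $F$ on the subsets of $[N]=\{1,\dots,N\}$ is submodular if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T$. Its Lov\'asz extension is then convex, and such extensions are a standard source of regularizers on graphs and hypergraphs \citep{bach}. They lead to programs of the form
\begin{equation}\label{eq:intro}
\min_x\ \|x-a\|_W^2+\sum_{r\in[R]}[f_r(x)]^p,\qquad p\in\{1,2\},
\end{equation}
where $W$ is a positive diagonal matrix and $f_r$ extends a submodular function $F_r$.

The case $p=1$ is the proximal form of decomposable submodular function minimization (DSFM) \citep{stobbe,jegelka}. \citet{nishihara} and \citet{en} proved linear convergence of projection methods for it, and \citet{env} sharpened the accelerated bound to $\tilde O(NR)$ projections for $W=I$. For components of bounded support, \citet{axiotis} reduced DSFM to polylogarithmically many maximum flows, which can now be computed in almost-linear time \citep{chen,brand}. Large cardinality-based components have been treated by augmenting paths \citep{kolmogorov} and by graph reductions. The exact reductions have quadratic size in general, and the sparse ones are approximate \citep{veldt}.

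Our subject is the case $p=2$, introduced by \citet{lhm} under the name QDSFM. Their main theorem shows that random coordinate descent (RCD) on a conic dual converges linearly. If $W=\beta D$, where $D$ is the degree matrix, it requires
\begin{equation}\label{eq:old}
O\Big(N^2R\,\max\{1,\beta^{-1}\}\,\max_{i,j}\frac{D_{ii}}{D_{jj}}\,\log\frac1\epsilon\Big)
\end{equation}
projections. Other general approaches include the polynomial-time algorithm of \citet{fujii}, interior point methods for finite sums \citep{lsz,jiang}, and the method of \citet{dong}, which makes few subgradient queries but has a large polynomial overhead. The resolvent algorithm of \citet{ameranis} has a running time that grows polynomially with the inverse accuracy. Recently, \citet{yoshida} obtained high accuracy in almost-linear time when every $F_r$ is the all-or-nothing cut function of an undirected hyperedge. In that case the dual is itself a convex flow problem, a property that general components lack. For general components we know of no earlier high-accuracy time bound below order $NR$, even with bounded supports and $\beta=1$.

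We obtain such a bound through the following results.
\begin{enumerate}
\item We identify a condition number $\kappa$, at most $1+2/\beta$ in the setting of \eqref{eq:old}, such that every QDSFM instance reduces to $O(\sqrt\kappa\log\frac1\epsilon)$ proximal problems (Theorem~\ref{thm:outer}).
\item We solve QDSFM deterministically in time $\tilde O(\sqrt\kappa\,n^{1+o(1)})$, where $n$ is the input size (Theorem~\ref{thm:main}). A component may be a directed hyperedge, or any sum of bounded-support submodular functions and concave functions of weighted cardinality. Hyperedges do not contribute to $\kappa$. Large supports are handled by a new network of nearly linear size that approximates the residual of a cardinality-based function within a factor of two (Lemma~\ref{lem:concave}).
\item For unrestricted components accessed through projections, we replace \eqref{eq:old} by $\tilde O(NR\sqrt\kappa)$ (Theorem~\ref{thm:proj}). The degree ratio now enters only through logarithms.
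\item We show that QDSFM with small symmetric components encodes general sparse linear systems, and that the factor $\sqrt\kappa$ corresponds to the conjugate gradient bound (Theorem~\ref{thm:hard}).
\item We derive an algorithm for PageRank on submodular hypergraphs, and an exact almost-linear-time algorithm for DSFM with cardinality-based components of any size (Section~\ref{sec:app}).
\end{enumerate}

\section{Problem Formulations}
\paragraph{Lov\'asz extension and base polytope.}
All set functions are normalized by $F(\emptyset)=0$. The base polytope of a submodular function $F$ on $V$ is $B=\{y: y(S)\le F(S)\ \forall S\subseteq V,\ y(V)=F(V)\}$, where $y(S)=\sum_{i\in S}y_i$. The Lov\'asz extension is $f(x)=\max_{y\in B}\langle y,x\rangle$. We use the following standard facts \citep{fujishige,bach}. The greedy algorithm attains this maximum. A base $y$ attains it if and only if $y(S)=F(S)$ for every upper level set $S$ of $x$. For $x\ge0$ we have $f(x)=\int_0^\infty F(\{i:x_i>t\})\,dt$. The base polytope of a sum is the Minkowski sum of the base polytopes. If $s^*$ is the base of least Euclidean norm, then $\{i:s_i^*<t\}$ minimizes $F(S)-t|S|$ for every real $t$.

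\paragraph{Notations.}
We write $\|x\|_W^2=\sum_iW_{ii}x_i^2$ and $(t)_+=\max\{t,0\}$, applied to vectors entrywise. The symbol $\tilde O$ hides powers of the logarithm $\Lambda$ defined below. Running times count oracle evaluations and operations on real numbers, including floors, square roots and logarithms.

\subsection{The QDSFM Problem}
Let $F_1,\dots,F_R$ be nonnegative submodular functions on $[N]$, with extensions $f_r$ and base polytopes $B_r$. Let $S_r$ be the set of elements on which $F_r$ depends. The problem is
\begin{equation}\label{eq:Q}
\text{QDSFM:}\qquad \min_{x\in\RR^N}\ \cP(x):=\|x-a\|_W^2+\sum_{r\in[R]}(f_r(x))_+^2 ,
\end{equation}
and $x^*$ denotes its unique solution. If $F_r([N])=0$, then $f_r\ge0$ and the positive part is redundant. Otherwise it keeps the objective convex, and \eqref{eq:Q} is the problem solved by the dual of \citet{lhm}.

We split the indices as $[R]=\cH\cup J$, where either part may be empty. Each $r\in\cH$ is a \emph{directed hyperedge}, given by nonempty sets $H_r,T_r$ and a weight $M_r>0$, with
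\[
f_r(x)=M_r\max_{i\in H_r,\,j\in T_r}(x_i-x_j)_+ .
\]
The choice $H_r=T_r$ gives an undirected hyperedge. For $r\in J$ we are given a bound $M_r\ge\max_SF_r(S)$, and $F_r$ is presented as a sum of one or more \emph{atoms}. An atom is a submodular function on a set $V\subseteq[N]$ of one of two kinds.
\begin{itemize}
\item An \emph{oracle atom} is arbitrary and is given by a value oracle. Its size is $|V|$.
\item A \emph{concave atom} has the form $F(S)=\min_{j\in[q]}\{c_j+t_jw(S)\}$, with $w\in\RR_{\ge0}^V$ and $t_1<\dots<t_q$. Its size is $|V|+q$. Every concave function of $|S|$ has this form with $q\le|V|$.
\end{itemize}
Let $k$ be the maximum of $2$ and the sizes of the oracle atoms. Every instance has such a presentation, since $F_r$ may be taken as a single oracle atom. The input size $n$ is $N+\sum_{r\in\cH}(|H_r|+|T_r|)$ plus the total size of the atoms.

Choose $U\ge2$ that bounds the absolute values of all $a_i$, $W_{ii}$, $1/W_{ii}$ and $M_r$, of $1/M_r$ for $r\in\cH$, and of all values and parameters of the atoms. For a target accuracy $\epsilon\in(0,1)$, put $\Lambda=\log(nU/\epsilon)$. We call a number \emph{moderate} if its absolute value is at most $(nU/\epsilon)^{O(1)}$. Our condition number is
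\begin{equation}\label{eq:kappa}
\kappa=1+L,\qquad L=2\max_{i\in[N]}\frac1{W_{ii}}\sum_{r\in J:\,i\in S_r}M_r^2 .
\end{equation}
With the degrees $D_{ii}=\sum_{r:\,i\in S_r}M_r^2$ and $W=\beta D$, we have $\kappa\le1+2/\beta$.

\subsection{Dual Formulation}
Let $C_r=\{(y_r,\phi_r):\phi_r\ge0,\ y_r\in\phi_rB_r\}$ and $\mathcal C=\prod_rC_r$. The dual of \citet{lhm} is
\[
g^*=\min_{(y,\phi)\in\mathcal C}g(y,\phi),\qquad g(y,\phi)=\Big\|\sum_ry_r-2Wa\Big\|_{W^{-1}}^2+\|\phi\|^2 ,
\]
and the associated primal point is $x(y)=a-\frac12W^{-1}\sum_ry_r$. We minimize out all variables other than the scalars $\phi_J=(\phi_r)_{r\in J}$. For $u\in\RR_{\ge0}^J$, define
\begin{align*}
h(u)&=\min\{g(y,\phi):(y,\phi)\in\mathcal C,\ \phi_J=u\},\\
\cL_u(x)&=\|x-a\|_W^2+\sum_{r\in\cH}f_r(x)^2+\sum_{r\in J}u_rf_r(x),
\end{align*}
and let $x_u$ minimize $\cL_u$. A \emph{$\delta$-solution for $u$} is a pair $(y,\phi)\in\mathcal C$ with $\phi_J=u$ and $g(y,\phi)\le h(u)+\delta$. When $\cH=\emptyset$, finding one is a proximal DSFM problem.

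\begin{lemma}\label{lem:dual}
The minima defining $g^*$ and $h(u)$ are attained, and $h(u)=\|u\|^2+4\|a\|_W^2-4\cL_u(x_u)$. Every $(y,\phi)\in\mathcal C$ with $\phi_J=u$ satisfies
\[
4\|x(y)-x_u\|_W^2\le g(y,\phi)-h(u),\qquad 4\|x(y)-x^*\|_W^2\le g(y,\phi)-g^* .
\]
\end{lemma}

The next lemma shows that the conditioning of $h$ is governed by $\kappa$ alone. Write $f_J(x)=(f_r(x))_{r\in J}$.

\begin{lemma}[Conditioning]\label{lem:cond}
For all $x,x'$, we have $\|f_J(x)-f_J(x')\|^2\le L\|x-x'\|_W^2$. For $u\ge0$, let
\[
\ell_u(p)=h(u)-\|u\|^2-4\langle f_J(x_u),p-u\rangle+\|p\|^2 .
\]
Then $\ell_u(p)\le h(p)\le\ell_u(p)+L\|p-u\|^2$ for all $p\ge0$.
\end{lemma}
Both lemmas are proved in Section~\ref{pf:dual}.

\section{Faster Algorithms for Solving the QDSFM Problem}
Our two main results are as follows.

\begin{theorem}[QDSFM by Flows]\label{thm:main}
A deterministic algorithm finds $(y,\phi)\in\mathcal C$ with $g(y,\phi)\le g^*+\epsilon$, and hence $\|x(y)-x^*\|_W^2\le\epsilon/4$, in time
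\[
\sqrt\kappa\;n^{1+o(1)}\,\poly(k,\Lambda).
\]
It solves $O(\sqrt\kappa\,k^2\Lambda^2)$ minimum-cost circulation problems. Each has $O(n(k+\Lambda))$ arcs, with integer costs and capacities of $O(\Lambda)$ bits.
\end{theorem}

\begin{theorem}[QDSFM by Projections]\label{thm:proj}
Let the components be arbitrary and take $\cH=\emptyset$. A randomized algorithm achieves the same accuracy with probability at least $1-\epsilon$, using
\[
O(NR\sqrt\kappa\,\Lambda^3)
\]
Euclidean projections onto individual polytopes $B_r$. The amortized additional time per projection is $O(N)$.
\end{theorem}

For comparison, the general RCD bound of \citet{lhm} is $O(R\mu\log\frac1\epsilon)$ projections onto the cones $C_r$, where
\[
\mu=\max\Big\{\sum_iW_{ii}\sum_jW_{jj}^{-1},\ 1+\frac94\rho^2\sum_jW_{jj}^{-1}\Big\},\qquad \rho^2=\sum_r\max_{y_r\in B_r}\|y_r\|_1^2 .
\]
Take $M_r=\max_SF_r(S)$. Every set is tight for some base, so $\rho^2\ge\sum_rM_r^2$ and $\kappa\le\mu$. The Cauchy--Schwarz inequality gives $N^2\le\mu$. Thus $N\sqrt\kappa\le\mu$ on every instance. Those authors also note that RCD can be accelerated. Replacing $\mu$ by $\sqrt\mu$ would still leave the factor $N$, which Theorem~\ref{thm:main} removes, and a polynomial dependence on the spread of $W$, which both theorems remove. In exchange, our bounds carry a higher power of $\log\frac1\epsilon$.

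\subsection{The Accelerated Reweighting Algorithm}
Both theorems use the same outer loop, which minimizes $h$. It is an accelerated gradient scheme in the style of \citet{auslender}, with inexact gradients as in \citet{schmidt}. All its query points are nonnegative, so $\cL_u$ is always convex.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Accelerated Reweighting}\\
\hline
0: Set $\tau\leftarrow\kappa^{-1/2}$, $\delta\leftarrow\epsilon/(8\kappa)$ and $p^{(0)},z^{(0)}\leftarrow0\in\RR^J$.\\
1: For $t=0,\dots,T-1$:\\
2: \quad $u\leftarrow(p^{(t)}+\tau z^{(t)})/(1+\tau)$\\
3: \quad Compute a $\delta$-solution $(y,\phi)$ for $u$.\\
4: \quad $z^{(t+1)}\leftarrow\big(z^{(t)}+2\tau f_J(x(y))\big)_+/(1+\tau)$\\
5: \quad $p^{(t+1)}\leftarrow(p^{(t)}+\tau z^{(t+1)})/(1+\tau)$\\
6: Return a $\delta$-solution for $p^{(T)}$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[Dimension-Free Linear Convergence]\label{thm:outer}
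The output of Algorithm 1 satisfies
\[
g(y,\phi)-g^*\le4\|a\|_W^2\Big(1+\frac1{2\sqrt\kappa}\Big)^{-T}+\frac\epsilon2 .
\]
Every vector for which a $\delta$-solution is requested has norm at most $4\|a\|_W+1$.
\end{theorem}
The proof is in Section~\ref{pf:outer}. Thus $T=O(\sqrt\kappa\,\Lambda)$ suffices, and $\|u\|$ and $1/\delta$ are always moderate.

\section{Solving the Proximal Problems}
\subsection{Residual Networks}
Let $F$ be submodular on $V$, with base polytope $B$, and let $y\in B$. Consider a directed graph on $V\cup X$ with capacities in $[0,\infty]$, where $X$ is a set of auxiliary nodes. For $S\subseteq V$, let $G(S)$ be the minimum over $Y\subseteq X$ of the total capacity leaving $S\cup Y$. We call the graph a \emph{$\lambda$-network for $(F,y)$} if
\[
G(S)\le F(S)-y(S)\le\lambda G(S)\qquad\text{for all }S\subseteq V .
\]
A \emph{flow} respects the capacities and is conserved on $X$. Its \emph{boundary} is the vector of net outflows on $V$. By the theorem of \citet{gale}, $z$ is a boundary if and only if $z(V)=0$ and $z(S)\le G(S)$ for all $S$. Hence, in a $\lambda$-network,
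\begin{equation}\label{eq:sandwich}
\lambda^{-1}(B-y)\ \subseteq\ \{\text{boundaries of flows}\}\ \subseteq\ B-y .
\end{equation}
The idea of optimizing repeatedly over such an approximation is due to \citet{axiotis}. They use the following construction of \citet{devanur}.

\begin{lemma}\label{lem:small}
If $|V|\le k$, a $k^2$-network with at most $|V|^2$ arcs can be computed in time $\poly(k)$.
\end{lemma}

For concave atoms we can make the approximation factor constant and the number of relevant arcs nearly linear.

\begin{lemma}[Sparse Residual Networks]\label{lem:concave}
Let $F$ be a concave atom and let $y$ be a base of $F$. There is a $2$-network for $(F,y)$ with at most $2(|V|+q)^2$ arcs that has the following property. If $0<\eta\le K$ and $|t_jw_i-y_i|\le K$ for all $i,j$, then only $O(q+|V|\log(2K/\eta))$ arcs have capacity at least $\eta$. These arcs can be listed in time $O\big((|V|+q)\log(|V|+q)\log(2K/\eta)\big)$.
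\end{lemma}

Exact cut representations of lower envelopes, with order $q|V|$ arcs, are known \citep{gould}, and we use a chain of auxiliary nodes as in \citet{ishikawa}. The new step is to write the \emph{residual} $F-y$ in terms of nonnegative monotone sequences and to round those. The error is then a constant fraction of the remaining slack, so it does not limit the final accuracy. The proofs are in Section~\ref{pf:net}.

\subsection{The Flow Algorithm}\label{sec:flow}
Fix $u$. For $r\in J$, multiply the atoms of $F_r$ by $u_r$, discarding them if $u_r=0$. For $r\in\cH$ we use the gadget of \citet{lawler}, as does \citet{yoshida}. It has a \emph{middle arc} $r^-\to r^+$ and \emph{side arcs} $i\to r^-$ for $i\in H_r$ and $r^+\to j$ for $j\in T_r$. The polytope $B_r$ is the convex hull of $0$ and the vectors $M_r(e_i-e_j)$ with $i\in H_r$ and $j\in T_r$. Therefore $(y_r,\phi_r)\in C_r$ exactly when $y_r$ is the boundary of a nonnegative flow in the gadget whose middle value $\xi_r$ is at most $M_r\phi_r$.

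A \emph{state} consists of a base of every scaled atom and a nonnegative flow in every gadget. Let $s$ be the sum of all these bases and of the boundaries of these flows. Add a root node $o$ with arcs $o\to i$ for $i\in[N]$. The root arcs and the middle arcs form the set $Q$ of \emph{quadratic arcs}. The value of the state is
\[
\Psi=\sum_{i}\frac{(s_i-2W_{ii}a_i)^2}{W_{ii}}+\sum_{r\in\cH}\frac{\xi_r^2}{M_r^2}=\sum_{e\in Q}\omega_e\zeta_e^2 .
\]
Here $(\omega_e,\zeta_e)=(W_{ii}^{-1},s_i-2W_{ii}a_i)$ on a root arc and $(\omega_e,\zeta_e)=(M_r^{-2},\xi_r)$ on a middle arc, so $U^{-2}\le\omega_e\le U^2$. Setting $\phi_r=\xi_r/M_r$ for $r\in\cH$ turns a state into a point of $\mathcal C$ with $\phi_J=u$ and $g=\Psi+\|u\|^2$. The least value of a state is $\Psi^*=h(u)-\|u\|^2$.

The \emph{residual network} $\cN$ of a state is formed by joining the following parts along $[N]$:
\begin{enumerate}
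\item a $k^2$-network for each scaled atom and its current base, from Lemma~\ref{lem:small} or Lemma~\ref{lem:concave};
\item each side arc with infinite capacity, and its reverse with capacity equal to its current flow;
\item the quadratic arcs, which may carry any amount of flow of either sign.
\end{enumerate}
It has at most $m:=2n^2$ arcs. To \emph{apply} a circulation of $\cN$, add its boundary in each atom network to the base of that atom, and add its net flow on each gadget arc to the flow on that arc.

The initial state consists of greedy bases and zero flows. Let $\Psi_0$ be the maximum of $1$ and its value, and set
\[
\theta=\frac1{2k^2},\qquad Z=U\sqrt{\Psi_0},\qquad \eta=\frac{\theta\delta}{10m^2U^2Z}.
\]
We discretize $\cN$ into a network $\widehat\cN$ with linear costs, in the spirit of scaling methods for separable convex programs \citep{hs}. Each nonquadratic arc of capacity $c$ gets cost $0$ and capacity $\eta\lfloor\min\{c,mZ\}/\eta\rfloor$, and arcs of capacity zero are omitted. Let $I_0=[0,\eta]$ and $I_j=[2^{j-1}\eta,2^j\eta]$ for $1\le j\le\lceil\log_2(Z/\eta)\rceil$. Each $e\in Q$ is replaced by one forward copy ($\varsigma=1$) and one backward copy ($\varsigma=-1$) for every $I_j$. The capacity of the copy is the length of $I_j$. Its unit cost is $2\omega_e(\varsigma\zeta_e+2^j\eta)$, rounded up to a multiple of $\eta$.

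\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 2: The Flow Method for Computing a $\delta$-Solution}\\
\hline
0: Form the initial state.\\
1: Repeat $\lceil\theta^{-1}\ln(2\Psi_0/\delta)\rceil$ times:\\
2: \quad Build $\widehat\cN$ for the current state and find a minimum-cost circulation.\\
3: \quad Merge the copies of each quadratic arc and apply the circulation.\\
\hline
\end{tabular}
\end{center}

For Step 2 we use the result of \citet{brand}, which builds on \citet{chen}. An exact minimum-cost flow on $m'$ arcs, with integer capacities bounded by $U'\ge2$ and integer costs bounded by $C'\ge2$ in absolute value, can be found deterministically in time $(m')^{1+o(1)}\log U'\log C'$.

\begin{theorem}\label{thm:flow}
Let $\delta\le1$, and let $\|u\|$ and $1/\delta$ be moderate. Algorithm 2 returns a $\delta$-solution for $u$ in time $n^{1+o(1)}\poly(k,\Lambda)$. It solves $O(k^2\Lambda)$ circulation problems with $O(n(k+\Lambda))$ arcs and $O(\Lambda)$-bit integer data. This does not require the $F_r$ with $r\in J$ to be nonnegative.
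\end{theorem}
The proof is in Section~\ref{pf:flow}.

\subsection{The Bisection Algorithm}
For large oracle atoms we use projections. The weights $W$ slow down coordinate descent, so we first reduce the weighted proximal problem to ordinary submodular minimizations, in which $W$ appears only in a modular term. The reduction is an error-tolerant form of the level-set bisection of \citet{hochbaum} and \citet{cd}. Each minimization is done by rounding an approximate minimum-norm base.

\begin{lemma}\label{lem:round}
Let $G$ be submodular on $[N]$ with minimum-norm base $s^*$, and let $\|s-s^*\|_\infty\le\chi$ with $\chi>0$. Sort $[N]$ by increasing $s_i$. Some prefix $A$, possibly empty, satisfies $G(A)\le\min G+3N^2\chi$.
\end{lemma}

\begin{theorem}\label{thm:bisect}
Let $\cH=\emptyset$, and let $\|u\|$, $1/\delta$ and $1/\pi$ be moderate, with $\delta,\pi\in(0,1)$. With probability at least $1-\pi$, a $\delta$-solution for $u$ can be found using $O(NR\Lambda^2)$ Euclidean projections onto the $B_r$ and $O(N^2R\Lambda^2)$ additional time.
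\end{theorem}
The procedure and the proofs are in Section~\ref{pf:bisect}.

\subsection{Dependence on the Condition Number}
If all components are hyperedges, then $\kappa=1$, and Theorem~\ref{thm:main} gives almost-linear time even for polynomially small $\beta$. This agrees with the bound of \citet{yoshida} for regularized problems on undirected hypergraphs. The next result identifies an obstacle to removing $\kappa$ for other components.

\begin{theorem}\label{thm:hard}
Fix $\gamma\ge0$. Suppose that for QDSFM instances with symmetric components on at most $k$ elements each, a point $x$ with $\|x-x^*\|_W^2\le\epsilon$ can be found in time $\kappa^\gamma n^{1+o(1)}\poly(k,\Lambda)$. Let $A\in\RR^{d\times d}$ have singular values in $[1/K,1]$ and at most $\sigma$ nonzeros in each row and column, and let $\|b\|\le1$. Then $A^{-1}b$ can be computed to Euclidean error $\epsilon$ in time
\[
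K^{2\gamma}d^{1+o(1)}\poly\big(\sigma,\log(dK/\epsilon)\big).
\]
\end{theorem}

The proof is in Section~\ref{pf:hard}. At our exponent $\gamma=\frac12$, the bound is linear in $K$, as it is for conjugate gradients on the normal equations. That dependence is optimal for methods using only matrix--vector products \citep{dem}, and we know of no algorithm achieving the displayed bound for any $\gamma<\frac12$. Like the results of \citet{kz}, Theorem~\ref{thm:hard} is a reduction and does not give an unconditional lower bound.

\section{Applications to PageRank and DSFM}\label{sec:app}
\citet{lhm} express the PageRank vector with seed $p_0$ and teleportation parameter $\alpha\in(0,1)$ as $Dx^*$, where $W=\frac\alpha{1-\alpha}D$ and $a=D^{-1}p_0$. Here $\kappa\le2/\alpha$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Consider a submodular hypergraph in which every hyperedge function has bounded support, is cardinality-based, or is a directed hyperedge cut. Its PageRank vector can be computed to error $\epsilon$ in the $D^{-1}$-norm in deterministic time $\alpha^{-1/2}n^{1+o(1)}\poly(\Lambda)$.
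\end{corollary}

The inner algorithm also has a purely discrete consequence.

\begin{corollary}\label{cor:dsfm}
An integer-valued sum of atoms can be minimized exactly in deterministic time $n^{1+o(1)}\poly(k,\log U)$. In particular, a modular function plus a sum of concave functions of the cardinalities $|S\cap S_r|$, all integer-valued and polynomially bounded, can be minimized in time $(N+\sum_r|S_r|)^{1+o(1)}$.
\end{corollary}
For bounded supports, this already follows from \citet{axiotis} and fast maximum flow. The new case is that of unbounded supports. The proof is in Section~\ref{pf:main}.

\section{Detailed Proofs}
\subsection{Proofs for the Dual Formulation}\label{pf:dual}
\subsubsection{Proof of Lemma~\ref{lem:dual}}
For $(y_r,\phi_r)\in C_r$ and any $x$,
\begin{equation}\label{eq:young}
\langle y_r,x\rangle\le\phi_rf_r(x)\le(f_r(x))_+^2+\phi_r^2/4 .
\end{equation}
The first inequality is tight if $y_r\in\phi_r\partial f_r(x)$, and the second is tight if $\phi_r=2(f_r(x))_+$. Let $s=\sum_ry_r$. Completing the square gives
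\[
\|x-a\|_W^2+\langle s,x\rangle=\|x-x(y)\|_W^2+\|a\|_W^2-\tfrac14\|s-2Wa\|_{W^{-1}}^2 .
\]
Suppose that $\phi_J=u$. Use the first inequality of \eqref{eq:young} for $r\in J$ and both inequalities for $r\in\cH$. This yields
\begin{equation}\label{eq:weak}
\cL_u(x_u)\ge\|x_u-x(y)\|_W^2+\|a\|_W^2-\tfrac14\big(g(y,\phi)-\|u\|^2\big).
\end{equation}
Now set $\phi_r=2f_r(x_u)$ for $r\in\cH$. The condition $0\in\partial\cL_u(x_u)$ provides vectors $y_r\in\phi_r\partial f_r(x_u)$ with $x(y)=x_u$, and for this pair \eqref{eq:weak} is an equality. Hence the pair attains $h(u)$, the formula for $h(u)$ holds, and \eqref{eq:weak} becomes the first distance bound. The same argument for $\cP$ and $x^*$, using both inequalities of \eqref{eq:young} for every $r$, proves the claims about $g^*$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cond}}
Every $y\in B_r$ is supported on $S_r$, and its positive entries sum to at most $M_r$. Since $y([N])\ge0$, the absolute values of its negative entries also sum to at most $M_r$. Thus $\|y\|^2\le2M_r^2$, and
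\[
|f_r(x)-f_r(x')|^2\le\max_{y\in B_r}\langle y,x-x'\rangle^2\le2M_r^2\sum_{i\in S_r}(x_i-x_i')^2 .
\]
Summing over $r\in J$ proves the first claim.

By Lemma~\ref{lem:dual}, $h(p)-\ell_u(p)=4(\cL_p(x_u)-\cL_p(x_p))$, which is nonnegative. Put $d=\|x_p-x_u\|_W$. Strong convexity gives $\cL_u(x_p)\ge\cL_u(x_u)+d^2$, so
\begin{align*}
\cL_p(x_u)-\cL_p(x_p)&\le-d^2+\langle p-u,f_J(x_u)-f_J(x_p)\rangle\\
&\le-d^2+\sqrt L\,\|p-u\|\,d\ \le\ \tfrac L4\|p-u\|^2 .
\end{align*}
This proves the upper bound on $h(p)$. \qed

\subsection{Proof of Theorem~\ref{thm:outer}}\label{pf:outer}
Let $u^*$ minimize $h$, so that $h(u^*)=g^*\ge\|u^*\|^2$. Define
\[
E_t=h(p^{(t)})-g^*+\|z^{(t)}-u^*\|^2 .
\]
Then $E_0\le h(0)\le g(0,0)=4\|a\|_W^2$.

Consider one iteration. Write $p,z$ for the old iterates and $p^+,z^+$ for the new ones. We have $p^+-u=\frac\tau{1+\tau}(z^+-z)$ and $L\tau^2\le1$. Lemma~\ref{lem:cond} and the convexity of $\ell_u$ therefore give
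\begin{equation}\label{eq:acc1}
(1+\tau)h(p^+)\le h(p)+\tau\ell_u(z^+)+\|z^+-z\|^2 .
\end{equation}
Let $e=4(f_J(x_u)-f_J(x(y)))$. Lemmas~\ref{lem:dual} and~\ref{lem:cond} give $\|e\|^2\le4L\delta$. The point $z^+$ in Step 4 minimizes
\[
z'\mapsto\tau\ell_u(z')+\tau\langle e,z'\rangle+\|z'-z\|^2
\]
over $z'\ge0$, and this quadratic has Hessian $2(1+\tau)I$. Comparing with $z'=u^*$ and using $\ell_u(u^*)\le g^*$, we obtain
\begin{equation}\label{eq:acc2}
\tau\ell_u(z^+)+\|z^+-z\|^2\le\tau g^*+\|u^*-z\|^2-(1+\tau)\|u^*-z^+\|^2+\tau\langle e,u^*-z^+\rangle .
\end{equation}
Combining \eqref{eq:acc1} and \eqref{eq:acc2} gives
\[
(1+\tau)E_{t+1}\le E_t+\tau\|e\|\sqrt{E_{t+1}}\le E_t+\tfrac\tau2E_{t+1}+2\tau L\delta .
\]
Equivalently, $(1+\frac\tau2)(E_{t+1}-4L\delta)\le E_t-4L\delta$. Hence $E_t\le(1+\frac\tau2)^{-t}E_0+4L\delta$. The output has error at most $E_T+\delta$, and $(4L+1)\delta\le\epsilon/2$. This proves the first claim.

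For the second, $\|u^*\|^2\le g^*\le4\|a\|_W^2$ and $E_t\le4\|a\|_W^2+1$. Thus $\|z^{(t)}\|\le4\|a\|_W+1$. Every query point is a convex combination of the $z^{(t)}$. \qed

\subsection{Construction of the Residual Networks}\label{pf:net}
For $S=\emptyset$ and $S=V$, both $G(S)$ and $F(S)-y(S)$ vanish. In both proofs we may therefore assume $\emptyset\ne S\ne V$.

\subsubsection{Proof of Lemma~\ref{lem:small}}
We include the known argument for completeness. Let $F'(S)=F(S)-y(S)\ge0$. For $i\ne j$, let $S_{ij}$ minimize $F'$ among the sets that contain $i$ and omit $j$. It can be found in time $\poly(k)$ by submodular minimization \citep{schrijver}. Give the arc $i\to j$ capacity $F'(S_{ij})/k^2$, and use no auxiliary nodes.

At most $k^2$ arcs leave $S$, and each has capacity at most $F'(S)/k^2$. Hence $G(S)\le F'(S)$. A nonnegative submodular function is subadditive under both unions and intersections, and $S=\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$. Hence $F'(S)\le\sum_{i\in S,\,j\notin S}F'(S_{ij})=k^2G(S)$. \qed

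\subsubsection{Proof of Lemma~\ref{lem:concave}}
For $i\in V$ and $j\in[q]$, set
\[
A_{ij}=(t_jw_i-y_i)_+,\qquad A'_{ij}=(y_i-t_jw_i)_+,\qquad \sigma_j=c_j-\sum_{i\in V}A'_{ij}.
\]
Since $w\ge0$, the sequence $A_{ij}$ is nondecreasing in $j$ and $A'_{ij}$ is nonincreasing. Moreover,
\[
\sigma_j=\min_{S'\subseteq V}\{c_j+t_jw(S')-y(S')\}\ge\min_{S'\subseteq V}\{F(S')-y(S')\}=0 .
\]
From $t_jw_i-y_i=A_{ij}-A'_{ij}$ we get the following identity, in which every term is nonnegative:
\begin{equation}\label{eq:residual}
F(S)-y(S)=\min_{j\in[q]}\Big\{\sigma_j+\sum_{i\in S}A_{ij}+\sum_{i\notin S}A'_{ij}\Big\}.
\end{equation}
Round each positive $A_{ij}$ and $A'_{ij}$ down to an integer power of two, and leave zeros unchanged. Call the results $\bar A_{ij}$ and $\bar A'_{ij}$, and put $\bar A_{i0}=\bar A'_{i,q+1}=0$. Rounding preserves monotonicity in $j$. Take auxiliary nodes $v_0,\dots,v_q$ and the following arcs, for $i\in V$ and $j\in[q]$:
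\begin{center}
\begin{tabular}{l|l}
Arc & Capacity\\ \hline
$v_{j-1}\to v_j$, \ $i\to v_q$, \ $v_0\to i$ & $\infty$\\
$v_j\to v_{j-1}$ & $\sigma_j$\\
$i\to v_{j-1}$ & $\bar A_{ij}-\bar A_{i,j-1}$\\
$v_j\to i$ & $\bar A'_{ij}-\bar A'_{i,j+1}$
\end{tabular}
\end{center}
There are $2q+2|V|+2q|V|\le2(|V|+q)^2$ arcs.

Suppose that the capacity leaving $S\cup Y$ is finite. The infinite arcs force $v_q\in Y$, $v_0\notin Y$, and $Y=\{v_j,\dots,v_q\}$ for some $j\in[q]$. For such a $Y$, the leaving arcs are $v_j\to v_{j-1}$, the arcs $i\to v_{l-1}$ with $i\in S$ and $l\le j$, and the arcs $v_l\to i$ with $i\notin S$ and $l\ge j$. Their capacities telescope, so
\[
G(S)=\min_{j\in[q]}\Big\{\sigma_j+\sum_{i\in S}\bar A_{ij}+\sum_{i\notin S}\bar A'_{ij}\Big\}.
\]
A termwise comparison with \eqref{eq:residual} gives $G(S)\le F(S)-y(S)\le2G(S)$.

If $i\to v_{j-1}$ has capacity at least $\eta$, then the sequence $\bar A_{i\cdot}$ jumps at $j$ to a power of two in $[\eta,K]$. For each $i$ there are at most $\log_2(2K/\eta)$ such jumps. Each is located by a binary search over the sorted slopes. The arcs $v_j\to i$ are treated symmetrically. Finally, all $\sigma_j$ are obtained by sorting the ratios $y_i/w_i$ and taking prefix sums; elements with $w_i=0$ contribute a constant. \qed

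\subsection{Proof of Theorem~\ref{thm:flow}}\label{pf:flow}
\paragraph{Feasibility.}
Apply a circulation of $\cN$ that carries $d_e$ on each $e\in Q$. By \eqref{eq:sandwich}, the bases remain bases. The flows on side arcs remain nonnegative, and by conservation so do those on middle arcs. Conservation at $i\in[N]$ shows that $s_i$ changes by the flow on $o\to i$. Thus we obtain a state, each $\zeta_e$ becomes $\zeta_e+d_e$, and $\Psi$ changes by $\sum_{e\in Q}c_e(d_e)$, where
\[
c_e(d)=\omega_e(2\zeta_ed+d^2).
\]

\paragraph{The linear costs.}
In each direction $\varsigma$, the unit costs of the copies of $e$ are nondecreasing in $j$. The $j$th one is at least the derivative of $t\mapsto c_e(\varsigma t)$ on $I_j$. Consequently, sending $d^+$ forward and $d^-$ backward costs at least
\[
c_e(d^+)+c_e(-d^-)\ge c_e(d^+-d^-).
\]
So the change of $\Psi$ in Step 3 is at most the minimum cost in $\widehat\cN$. That cost is nonpositive, and hence $\Psi\le\Psi_0$ throughout. In particular $|\zeta_e|\le Z$ for every iterate and for every optimal state.

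Conversely, $2^j\eta\le2t+\eta$ for $t\in I_j$. The unit cost on $I_j$ is therefore at most $2\omega_e(\varsigma\zeta_e+2t)+3U^2\eta$ for every $t\in I_j$. Filling the copies in order and integrating, we see that any net flow $d$ with $|d|\le Z$ can be sent at cost at most
\begin{equation}\label{eq:upper}
\omega_e(2\zeta_ed+2d^2)+3U^2Z\eta .
\end{equation}

\paragraph{Progress in one round.}
Fix an optimal state, with values $\zeta_e^*$. By \eqref{eq:sandwich}, $\theta$ times the difference between the optimal and the current base of an atom is a boundary in the network of that atom. Likewise, $\theta$ times the difference of the gadget flows respects the residual capacities. All boundaries sum to zero, so the root arcs complete these flows to a circulation of $\cN$. It carries
\[
d_e=\theta(\zeta_e^*-\zeta_e),\qquad |d_e|\le Z,
\]
on $e\in Q$. Since $2\theta\le1$,
\begin{equation}\label{eq:gain}
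\sum_{e\in Q}\omega_e(2\zeta_ed_e+2d_e^2)\le\theta\sum_{e\in Q}c_e(\zeta^*_e-\zeta_e)=-\theta(\Psi-\Psi^*).
\end{equation}

Orient each quadratic arc along its flow, and decompose the circulation into at most $m$ simple directed cycles. Discard the cycles that avoid $Q$. The remaining ones have total weight at most $\sum_{e\in Q}|d_e|\le mZ$. Round each of their weights down to a multiple of $\eta$. On every nonquadratic arc, the new flow is a multiple of $\eta$ and is at most both $mZ$ and the old flow. It therefore respects the capacity in $\widehat\cN$. On $e\in Q$, the new flow $d_e'$ satisfies $|d_e'|\le|d_e|$ and $|d_e'-d_e|\le m\eta$.

By \eqref{eq:upper} and \eqref{eq:gain}, $\widehat\cN$ has a circulation of cost at most
\[
-\theta(\Psi-\Psi^*)+m\big(2U^2Zm\eta+3U^2Z\eta\big)\le-\theta(\Psi-\Psi^*)+\theta\delta/2 .
\]
The next value $\Psi^+$ thus satisfies $\Psi^+-\Psi^*\le(1-\theta)(\Psi-\Psi^*)+\theta\delta/2$. After $t$ rounds the gap is at most $e^{-\theta t}\Psi_0+\delta/2$, which is at most $\delta$ at termination.

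\paragraph{Running time.}
Every entry of a base of a scaled atom is at most $2U\|u\|$ in absolute value. Hence $\Psi_0$, $Z$, $1/\eta$ and the bound $K$ in Lemma~\ref{lem:concave} are moderate, and there are $O(k^2\Lambda)$ rounds. Arcs of capacity below $\eta$ do not appear in $\widehat\cN$ and are never listed. Oracle atoms contribute $O(nk)$ arcs, and all other parts contribute $O(n\Lambda)$. The network is built in time $n\poly(k,\Lambda)$. Dividing its costs and capacities by $\eta$ gives moderate integers. The minimum-cost flow bound quoted in Section~\ref{sec:flow} completes the proof. \qed

\subsection{Analysis of the Bisection Algorithm}\label{pf:bisect}
\subsubsection{Proof of Lemma~\ref{lem:round}}
Each $s_i^*$ is within $\chi$ of at most one of the $N+1$ numbers $0,3\chi,\dots,3N\chi$. So one of them, say $t$, is farther than $\chi$ from all $s_i^*$. Then $A=\{i:s_i<t\}=\{i:s_i^*<t\}$ minimizes $G(S)-t|S|$, and $G(A)\le\min G+tN$. \qed

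\subsubsection{Proof of Theorem~\ref{thm:bisect}}
We use the accelerated coordinate descent method of \citet{en}, with the bound of \citet[Theorem 4.2]{env}. Given $R$ submodular functions on $[N]$ with moderate values, and $\varepsilon>0$ with $1/\varepsilon$ moderate, it returns bases whose sum $s$ satisfies $\mathbb E\|s\|^2\le\|s^*\|^2+\varepsilon$. Here $s^*$ is the minimum-norm base of the sum of the functions. The method takes $O(NR\Lambda)$ iterations, each using one Euclidean projection onto one base polytope and $O(N)$ further time.

We have $\|s-s^*\|^2\le\|s\|^2-\|s^*\|^2$. By Markov's inequality, we can therefore make both $\|s-s^*\|$ and the failure probability smaller than the reciprocal of any given moderate number. We will make $O(\Lambda)$ calls, so all of them succeed with probability at least $1-\pi$. Projections onto scaled or translated polytopes reduce to projections onto the original ones.

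\paragraph{Boxes and faces.}
Lemma~\ref{lem:dual} gives $x_u=a-\frac12W^{-1}s_u$ for some $s_u\in B:=\sum_ru_rB_r$. Hence $\|x_u\|_\infty\le b_0:=U+U^2\|u\|_1$. We maintain a box $l+[0,2b]^N$ in which all differences $l_i-l_j$ are multiples of $2b$. Initially $b=b_0$ and $l=-b_0\mathbf 1$.

Let $\emptyset=P_0\subset P_1\subset\cdots$ be the upper level sets of $l$, ending with $[N]$. Define
\[
F_r^l(S)=\sum_{j\ge1}\big[F_r(P_{j-1}\cup(S\cap P_j))-F_r(P_{j-1})\big].
\]
This function is submodular. Its base polytope $B_r^l$ is the face of $B_r$ on which all $P_j$ are tight \citep{fujishige}.

One projection onto $B_r$ suffices to project a vector $c$ onto $B_r^l$. Choose $\vartheta$ with $\vartheta b>\|c\|_\infty+M_r$, and let $y$ be the projection of $c+\vartheta l$ onto $B_r$. Then $y$ maximizes $\langle\cdot,x\rangle$ over $B_r$ for $x=c+\vartheta l-y$. Since $\|y\|_\infty\le M_r$, the inequality $l_i>l_j$ implies $x_i>x_j$. Each $P_j$ is thus an upper level set of $x$, and $y\in B_r^l$. As $\langle\cdot,l\rangle$ is constant on $B_r^l$, the point $y$ is also the projection of $c$ onto $B_r^l$.

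\paragraph{Halving the box.}
For $z\in[0,2b]^N$, sorting by $l$ and breaking ties by $z$ also sorts $l+z$. The greedy formula then shows that $f_r(l+z)-f_r(l)$ is the Lov\'asz extension of $F_r^l$ at $z$. Therefore
\begin{gather*}
\cL_u(l+z)=\cL_u(l)+\int_0^{2b}G_t(\{i:z_i>t\})\,dt,\\
\text{where}\quad G_t(S)=\sum_ru_rF_r^l(S)+\sum_{i\in S}2W_{ii}(l_i+t-a_i).
\end{gather*}
Let $1/\nu$ be moderate. One call to coordinate descent and Lemma~\ref{lem:round} give a set $A$ with $G_b(A)\le\min G_b+\nu$. All prefixes are evaluated by one greedy pass per component.

Given $z$, put $z_i'=\max\{z_i,b\}$ for $i\in A$ and $z_i'=\min\{z_i,b\}$ otherwise. Let $S=\{i:z_i>t\}$. The corresponding level set of $z'$ is $S\cup A$ for $t<b$ and $S\cap A$ for $t>b$. The modular part of $G_t$ increases with $t$, and $G_b$ is submodular. Hence
\begin{align*}
t<b:&\quad G_t(S\cup A)-G_t(S)\le G_b(S\cup A)-G_b(S)\le G_b(A)-G_b(S\cap A)\le\nu,\\
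t>b:&\quad G_t(S\cap A)-G_t(S)\le G_b(S\cap A)-G_b(S)\le G_b(A)-G_b(S\cup A)\le\nu .
\end{align*}
It follows that $\cL_u(l+z')\le\cL_u(l+z)+2b\nu$. Replace $(l,b)$ by $(l+b\mathbf 1_A,\,b/2)$. The new box contains $l+z'$ and has the required divisibility property. The minimum of $\cL_u$ over the box has increased by at most $2b\nu$, and the total increase over all halvings is at most $4b_0\nu$.

\paragraph{Recovering a dual point.}
The function $\cL_u$ has a moderate Lipschitz constant on the initial box. Let $1/\chi$ be moderate and take $\nu=\chi^2/(8b_0)$. After $O(\Lambda)$ halvings, $\cL_u(l)\le\cL_u(x_u)+\chi^2$, and so $\|l-x_u\|_W\le\chi$.

The vector $\tilde s=2W(a-l)$ is then within $2\sqrt U\chi$ of $s_u\in B$, and so is its projection onto $B$. A final call to coordinate descent, for the polytope $B-\tilde s$, gives $y_r\in u_rB_r$ whose sum $s$ is within $\chi$ of that projection. Thus $\|s-s_u\|_{W^{-1}}\le3U\chi$, and
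\[
g(y,u)-h(u)\le6U\chi\,\|s_u-2Wa\|_{W^{-1}}+9U^2\chi^2 .
\]
The norm on the right is moderate, so a moderate choice of $1/\chi$ makes this at most $\delta$. In total we made $O(\Lambda)$ calls of $O(NR\Lambda)$ iterations each. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:proj} and Corollary~\ref{cor:dsfm}}\label{pf:main}
By Theorem~\ref{thm:outer}, Algorithm 1 needs $O(\sqrt\kappa\,\Lambda)$ $\delta$-solutions, with $\|u\|$ and $1/\delta$ moderate. Its other work per iteration is one greedy pass over the atoms, which takes $O(n\log n)$ time. Computing the $\delta$-solutions by Theorem~\ref{thm:flow} proves Theorem~\ref{thm:main}. Computing them by Theorem~\ref{thm:bisect} with $\pi=\epsilon/(T+1)$ proves Theorem~\ref{thm:proj}. The primal guarantee follows from Lemma~\ref{lem:dual}.

For the corollary, regard the sum of atoms as a single component. Apply Theorem~\ref{thm:flow} with $u=1$, $W=I$, $a=0$, $\epsilon=\frac12$ and $\delta=(4N^2)^{-2}$. The resulting base is within $1/(4N^2)$ of the minimum-norm base. By Lemma~\ref{lem:round}, the best prefix has value within $3/4$ of the minimum. It is optimal by integrality. \qed

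\subsection{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}
Let $\beta=K^{-2}$ and $\Gamma=(I+K^2A^\top A)^{-1}$, so that $\|\Gamma\|\le\frac12$. The map $z\mapsto\Gamma(z+K^2A^\top b)$ has the fixed point $A^{-1}b$, whose norm is at most $K$. Start from $0$ and evaluate the map with error at most $\epsilon/4$ each time. After $t$ steps the error is at most $2^{-t}K+\epsilon/2$. It therefore suffices to compute $\Gamma c$ to error $\epsilon/4$ for $O(\log(2K/\epsilon))$ vectors $c$ of norm $O(K^2)$.

We first remove signs by a doubling construction like that of \citet{gremban}. Write $A=A^+-A^-$ with entrywise positive and negative parts, and let $|A|=A^++A^-$. Set
\[
\hat A=\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix},\qquad
\bar c=\|c\|\,\big(I+K^2|A|^\top|A|\big)\mathbf 1,\qquad
\hat c=\frac12\begin{pmatrix}\bar c+c\\ \bar c-c\end{pmatrix}\ge0 .
\]
Let $\Phi(p)=\beta\|p-\hat c\|^2+\|\hat Ap\|^2$ for $p=(p^+,p^-)\in\RR^{2d}$. With $z=p^+-p^-$ and $w=p^++p^-$,
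\[
2\Phi(p)=\beta\|z-c\|^2+\|Az\|^2+\beta\|w-\bar c\|^2+\big\||A|w\big\|^2 .
\]
The unconstrained minimizer $p^*$ has $z=\Gamma c$ and $w=\|c\|\mathbf 1$. Since $\|\Gamma c\|_\infty\le\|c\|$, we have $p^*\ge0$.

Now create two elements $j,j'$ for each column $j$ of $\hat A$. Put $W=2\beta I$ and $a_j=-a_{j'}=\hat c_j/2$. For each row $r$, let $F_r$ be the cut function of the graph with edges $\{j,j'\}$ of weight $\hat A_{rj}$. It is symmetric and submodular, and it depends on at most $2\sigma$ elements. With $p_j=x_j-x_{j'}$, the QDSFM objective is
\[
\cP(x)=\beta\|p-\hat c\|^2+\big\|\hat A\,|p|\big\|^2+\beta\sum_j(x_j+x_{j'})^2 .
\]
Because $\hat c\ge0$, we have $\cP(x)\ge\Phi(|p|)\ge\Phi(p^*)$. Equality holds at $x_j=-x_{j'}=p_j^*/2$, so this point is $x^*$. For any $x$, the associated vector $z$ satisfies $\|x-x^*\|_W^2\ge\frac\beta2\|z-\Gamma c\|^2$. Solving the instance to accuracy $\beta\epsilon^2/32$ thus gives $\Gamma c$ to error $\epsilon/4$.

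Each row of $\hat A$ has $\ell_1$-norm at most $\sqrt\sigma$, so we may take $M_r=\sqrt\sigma$. Each element lies in at most $\sigma$ components. Hence \eqref{eq:kappa} gives $\kappa\le1+\sigma^2K^2$. Also $n=O(\sigma d)$, $k\le2\sigma$ and $U\le\poly(\sigma,K)$. The claimed running time follows. \qed

\end{document}
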